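# Sharp error estimates for a zeroth-order multiscale sampler: total variation, ergodic averages and unbounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale sampler of Pavliotis, Stuart and Vaes imitates the overdamped Langevin dynamics without gradients. It uses finite differences of size $\sigma$ along $J$ Ornstein–Uhlenbeck processes with time scale $\varepsilon$. Della Noce and Vaes recently bounded its weak error with time step $h$ by $h+\sigma^2+\varepsilon/\sqrt J$, on the torus and for smooth data. We show that the correct order is $h+\sigma^2+\varepsilon/J$. The upper bound holds in total variation, uniformly in time, for forward models with a Lipschitz Jacobian, on the torus and on $\mathbb R^d$. It extends to invariant distributions and to the mean square error of ergodic averages. An explicit first-order expansion of the bias provides matching lower bounds.

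## 1 Introduction

This paper concerns the accuracy of a derivative-free method for sampling from
$$\mu_\Phi(\mathrm d\theta)\propto e^{-\Phi(\theta)}\,\mathrm d\theta,\qquad \Phi=\ell\circ G,$$
on $\mathcal X=\mathbb T^d$ or $\mathcal X=\mathbb R^d$. The loss $\ell\colon\mathbb R^K\to\mathbb R$ is explicit, whereas the forward model $G\colon\mathcal X\to\mathbb R^K$ can only be evaluated. This situation is common in Bayesian inverse problems.

The method was introduced in [11], following an idea from [4]. Its most complete analysis is due to Della Noce and Vaes [2]. In their weak and ergodic estimates, the number $J$ of auxiliary processes enters at the Monte Carlo rate $J^{-1/2}$. We prove that the law of the sampler feels the Monte Carlo error only through its square.

**Comparison with other results from the literature.** Besides [2], the closest works are the following.

- Xie and Zhang [18] prove uniform-in-time averaging estimates with Hölder coefficients. They treat a fixed system in continuous time, so $J$ and $h$ play no role. The effect of independent fast replicas on fluctuations is studied in [6].
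- For Langevin algorithms with unbiased gradient noise drawn independently at each step, bias expansions appear in [16] and first-order error bounds in [7, 10]. For strongly convex potentials with Lipschitz gradient, the Wasserstein bound of [10], which builds on [12], is quadratic in the size of the noise. Here the noise is biased and correlated in time, and $\Phi$ need not be convex.
- Zeroth-order Langevin algorithms with independent directions are analyzed in [13, 15]. In [15], the smoothing error is bounded by $O(\sigma)$ for a Lipschitz gradient and by $O(\sigma^2)$ for a Lipschitz Hessian.

**Our contributions.**

- We replace $\varepsilon/\sqrt J$ by $\varepsilon/J$ in the weak, stationary and ergodic estimates of [2]. If the slow and fast variables are initially correlated, the old rate survives only in an exponentially decaying transient.
- Observables need only be measurable, and $G$ need only be $C^{1,1}$. No smaller Hölder exponent suffices.
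- We treat $\mathbb R^d$, an extension left open in [2]. This covers a class of inverse problems with Gaussian priors.
- We compute the leading term of the bias, with a remainder uniform in $J$ and $h/\varepsilon$, and deduce that our rate is optimal.

**Plan of the paper.** Section 2 describes the method and Section 3 states the results. Sections 4 and 5 contain the proofs in discrete and continuous time, and Section 6 concludes. Auxiliary estimates are proved in the appendices.

## 2 The numerical method

### 2.1 Description of the method

Let $\gamma$ denote the standard Gaussian measure, on $\mathbb R^d$ or $\mathbb R^{dJ}$. For $\Xi=(\xi^1,\dots,\xi^J)$, set
$$f_\sigma(\theta,\xi)=-\frac1\sigma\Big[\nabla\ell(G(\theta))\cdot\big(G(\theta+\sigma\xi)-G(\theta)\big)\Big]\xi,\qquad F(\theta,\Xi)=\frac1J\sum_{j=1}^Jf_\sigma(\theta,\xi^j),$$
and let $\bar F(\theta)=\int f_\sigma(\theta,\xi)\,\gamma(\mathrm d\xi)$. The sampler is
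$$\mathrm d\theta=F(\theta,\Xi)\,\mathrm dt+\sqrt2\,\mathrm dW,\qquad \mathrm d\xi^j=-\varepsilon^{-1}\xi^j\,\mathrm dt+\sqrt{2/\varepsilon}\,\mathrm dW^j,\tag{DFOL}$$
with independent Brownian motions. Its discretization is
$$\theta_{n+1}=\theta_n+hF(\theta_n,\Xi_n)+\sqrt{2h}\,x_n,\qquad \xi^j_{n+1}=e^{-h/\varepsilon}\xi_n^j+\sqrt{1-e^{-2h/\varepsilon}}\,x_n^j,\tag{EM-DFOL}$$
with independent standard Gaussian vectors $x_n,x^j_n$. The initial condition $(\theta_0,\Xi_0)$ is independent of the noise, $\Xi_0\sim\gamma$, and $\theta_0$ has moments of all orders.

We use the convention that $h=0$ refers to (DFOL). For $h>0$, times belong to $h\mathbb N$ and $\theta(nh)=\theta_n$. We write $\bar\vartheta$ for the process obtained by replacing $F$ with $\bar F$, for the same $h$. The Langevin dynamics is
$$\mathrm d\vartheta=-\nabla\Phi(\vartheta)\,\mathrm dt+\sqrt2\,\mathrm dW.$$
Both $\bar\vartheta$ and $\vartheta$ start from $\theta_0$.

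**Assumption 1 (standing).** We have $\ell\in C^2$ and $G\in C^1$. The maps $\nabla G$, $\nabla\ell\circ G$ and
$$g(\theta,\theta')=\nabla G(\theta')^{\mathsf T}\nabla\ell(G(\theta))$$
are globally Lipschitz. If $\mathcal X=\mathbb R^d$, then $\theta\cdot\nabla\Phi(\theta)\ge2a|\theta|^2-a'$ for some $a,a'>0$.

**Example 2.1.** On the torus, with $\ell\in C^2$, the assumption just says that $G\in C^{1,1}$. On $\mathbb R^d$ with $\ell=\mathrm{id}$, it says that $\nabla\Phi$ is Lipschitz and dissipative. It also holds for the Gaussian inverse problem of [2, Example 2.1] if the forward operator is affine, or is bounded with a bounded Lipschitz Jacobian.

### 2.2 Summary of previous results

On the torus, [2] proves bounds of order $h+\sigma^2+\varepsilon/\sqrt J$ under the following conditions.

| Result in [2] | $G$ | Observable |
|---|---|---|
| Invariant distribution and ergodic averages, $h=0$ (Theorem 3.10) | $C^4$ | $W^{2,\infty}$ |
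| Invariant distribution and ergodic averages, $h>0$ (Theorem 3.12) | $C^{4+\alpha}$ | $C^{2+\alpha}$ |
| Uniform weak error, $h=0$ (Theorem 3.14) | $C^4$ | $C^3$ |
| Uniform weak error, $h>0$ (Theorem 3.16) | $C^6$ | $C^5$ |

In the first two rows, one derivative of $G$ can be saved at the cost of an extra term $\sigma/\sqrt J$. That paper also proves strong error estimates, which we do not revisit.

### 2.3 Notation

Let $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$ on $\mathbb R^d$ and $\langle\theta\rangle=1$ on $\mathbb T^d$. We put $[\varphi]_m=\sup_\theta|\varphi(\theta)|/\langle\theta\rangle^m$, and $\|\cdot\|_q$ is the norm of $L^q(\Omega)$. The heat semigroup is $H_t=e^{t\Delta}$. The Ornstein–Uhlenbeck semigroup $U_t$, with generator $\Delta-\xi\cdot\nabla$, acts on the fast variables. Finally,
$$\delta=h+\sigma^2+\frac\varepsilon J,\qquad t_n=nh,\qquad\omega(t)=1+t^{-1/2},\qquad\kappa(t)=t^{-1/2}e^{-\lambda t}.$$
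The constant $\lambda>0$ may be decreased finitely many times in the proofs. All constants, including those implicit in $\lesssim$ and $O(\cdot)$, are independent of $h,\sigma,\varepsilon,J$ and of time.

## 3 Main results

Fix $m\ge0$, and let $\varepsilon,\sigma\in(0,1]$, $h\in[0,1]$ and $J\ge1$. On the torus there is no other restriction. **On $\mathbb R^d$ we require $h+\varepsilon/J<c$**, where $c>0$ depends only on the model and on $m$. The other constants may also depend on finitely many moments of $\theta_0$.

### 3.1 Uniform-in-time convergence in total variation

**Theorem 3.1.** Let $\iota=0$ if $\theta_0$ and $\Xi_0$ are independent, and $\iota=1$ otherwise. For every time $T>0$ and every measurable $f$ with $[f]_m\le1$,
$$\big|\mathbf Ef(\theta(T))-\mathbf Ef(\vartheta(T))\big|\lesssim h+\sigma^2+\frac\varepsilon J+\iota\,\frac{h+\varepsilon}{\sqrt J}\,\kappa(T),\tag{3.1}$$
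$$\big|\mathbf Ef(\theta(T))-\mathbf Ef(\bar\vartheta(T))\big|\lesssim\frac{h+\varepsilon}J+\iota\,\frac{h+\varepsilon}{\sqrt J}\,\kappa(T).\tag{3.2}$$

With the usual independent initialization, the total variation error is therefore $O(\delta)$ at all times, even from a deterministic starting point.

**Remark 3.2.** On the torus, if $\|f\|_{C^1}\le1$, then $\kappa(T)$ can be replaced by $e^{-\lambda T}$. Hence (3.1) contains [2, Theorem 3.16] for correlated initial data as well.

### 3.2 Invariant distribution and convergence of time averages

Let $\widehat f_T=T^{-1}\int_0^Tf(\theta(t))\,\mathrm dt$ if $h=0$, and $\widehat f_T=N^{-1}\sum_{n<N}f(\theta_n)$ if $h>0$ and $T=Nh$.

**Theorem 3.3.** The sampler has a unique invariant distribution $\pi$. Let $\pi_\theta$ be its slow marginal. For every measurable $f$ with $[f]_m\le1$, every $T>0$ and either value of $\iota$,
$$|\pi_\theta(f)-\mu_\Phi(f)|\lesssim\delta,\qquad|\mathbf E\widehat f_T-\mu_\Phi(f)|\lesssim\frac1T+\delta,\qquad\mathbf E|\widehat f_T-\mu_\Phi(f)|^2\lesssim\frac1T+\delta^2.$$

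### 3.3 Expansion of the bias and optimality

Put $\varepsilon_h=h/(e^{2h/\varepsilon}-1)$ for $h>0$ and $\varepsilon_0=\varepsilon/2$. Define
$$\Sigma=|\nabla\Phi|^2I+\nabla\Phi\otimes\nabla\Phi,\qquad\mathcal D\psi=\Sigma:\nabla^2\psi+\big(\Delta\Phi\,\nabla\Phi+\nabla^2\Phi\,\nabla\Phi\big)\cdot\nabla\psi.$$

**Theorem 3.4.** Let $\mathcal X=\mathbb T^d$, let $\ell,G,f$ be smooth, and let $\psi$ solve $\nabla\Phi\cdot\nabla\psi-\Delta\psi=f-\mu_\Phi(f)$. Then
$$\begin{aligned}\pi_\theta(f)-\mu_\Phi(f)={}&\frac h2\mu_\Phi(\nabla^2\Phi:\nabla^2\psi)-\frac{\sigma^2}2\mu_\Phi\big((\nabla\ell\circ G)\cdot(\nabla\Delta G)\nabla\psi\big)\\&+\frac h{2J}\mu_\Phi(\Sigma:\nabla^2\psi)+\frac{\varepsilon_h}J\mu_\Phi(\mathcal D\psi)+O\big(\delta\,(h+\sigma^2+\varepsilon)\big),\end{aligned}$$
where the implicit constant may depend on $f$.

**Corollary 3.5.** Let $\ell$ and $G$ be smooth.

1. On $\mathbb T^1$ with $\ell=\mathrm{id}$, for every nonconstant $\Phi$ there is $c>0$ such that, for all $J$ and all $h+\sigma^2+\varepsilon\le c$,
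$$c\,\delta\le\|\pi_\theta-\mu_\Phi\|_{\rm TV}\le\delta/c.$$
2. On $\mathbb T^d$ with any $\ell$, suppose that $\Phi$ has a critical point with nonzero Hessian. Then the same bounds hold for some $c>0$ whenever $\varepsilon\le c$ and $h+\sigma^2\le c\,\varepsilon/J$.

Two of our hypotheses are also necessary, in the following sense.

**Proposition 3.6.**

1. There is a potential on $\mathbb T^1$, belonging to $C^{1+\alpha}$ for every $\alpha<1$, for which $\|\pi_\theta-\mu_\Phi\|_{\rm TV}\lesssim\delta$ fails.
2. Take $G(\theta)=\theta$ and $\ell(z)=z^2/2$ on $\mathbb R$, with $\theta_0=1$. For all parameters with $h>0$, some moment of $\theta_n$ is unbounded in $n$. The threshold on $h+\varepsilon/J$ must therefore depend on $m$.

## 4 Proofs of the main results (discrete time)

### Comments on the proof strategy

We use $\bar\vartheta$ as a pivot. To compare it with $\theta$, we telescope twice, so that each main error term contains two fluctuations of size $J^{-1/2}$. Derivatives are then removed from the observable by integrating by parts conditionally on the whole fast trajectory. This use of integration by parts goes back to [1], and our formula is a discrete version of Wang's [17].

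To compare $\bar\vartheta$ with $\vartheta$, we note that the drift error has size $\sqrt h+\sigma$ but is essentially the gradient of a function of size $h+\sigma^2$.

Throughout this section $h>0$, and we may assume $m\ge2$. By Lemma A.2, $\sup_n\|\langle\theta_n\rangle\|_p\lesssim1$ for a fixed $p$ large enough for all uses of Hölder's inequality below. Constants depend on the initial law only through this bound.

For a finite signed measure $\nu$, the supremum of $\nu(f)$ over $[f]_m\le1$ is unchanged if $f$ is restricted to $C_c^\infty$. Estimates that are linear in $f$ need therefore only be proved for such $f$.

We denote by $Q$ the transition operator of $\bar\vartheta$, and by $P_t$ and $\mathcal L$ the semigroup and generator of $\vartheta$.

### 4.1 The averaging error

Let $\mathcal G$ be the $\sigma$-algebra generated by $\theta_0$ and $(\Xi_k)_{k\ge0}$. Set $B=F-\bar F$, $B_n=B(\cdot,\Xi_n)$ and
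$$\theta_{n+1}^r=\theta_n+h\bar F(\theta_n)+rhB_n(\theta_n)+\sqrt{2h}\,x_n,\qquad r\in[0,1].$$
Thus $\theta^1_{n+1}=\theta_{n+1}$, whereas $\theta^0_{n+1}$ is one step of $Q$ from $\theta_n$.

**Lemma 4.1.** Let $Z$ be $\mathcal G$-measurable with $\|Z\|_2\le1$, and let $\varphi$ be a $\mathcal G$-measurable random continuous function. Let $A$ be either the constant $1$ or a component of $\sqrt JB_n$. Then
$$\Big|\mathbf E\Big[ZA(\theta_n)\big(\varphi(\theta^r_{n+1})-\varphi(\theta^0_{n+1})\big)\Big]\Big|\lesssim\frac{h\,\omega(t_{n+1})}{\sqrt J}\,\big\|[\varphi]_{m+2}\big\|_8.$$

*Proof.* By mollification, we may assume that $\varphi$ is $C^1$ and that $\|[\nabla\varphi]_{m+2}\|_8$ is finite. Lemma A.3 applies to the chain $(\theta_0,\dots,\theta_n,\theta^s_{n+1})$ and provides a weight $S^s$. The expectation equals
$$h\int_0^r\mathbf E\big[Z\,(AB_n)(\theta_n)\cdot\nabla\varphi(\theta^s_{n+1})\big]\mathrm ds=h\int_0^r\mathbf E\Big[Z\varphi(\theta^s_{n+1})\big\{(AB_n)(\theta_n)\cdot S^s-c_n\operatorname{div}(AB_n)(\theta_n)\big\}\Big]\mathrm ds.$$
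By Lemmas A.3 and A.4, and since $c_0=0$, the braces have $L^4$ norm $O(J^{-1/2}\omega(t_{n+1}))$. Hölder's inequality concludes the proof. ∎

We call $\chi(\theta,\xi)$ a *centered field* if it is $C^1$ in $\theta$, has $\gamma$-mean zero in $\xi$, and satisfies
$$|\chi|+|\nabla_\theta\chi|\lesssim\langle\theta\rangle(1+|\xi|^3).$$
We then write $\chi^J(\theta,\Xi)=J^{-1}\sum_j\chi(\theta,\xi^j)$. By Lemma A.1, $B$ has this form.

**Lemma 4.2 (Averaging lemma).** Let $\chi$ be a centered field, and let $v$ be continuous with $[v]_m\le1$. Let $Z$ be a function of $(\theta_0,\Xi_0)$ with $\|Z\|_2\le1$. Then
$$\big|\mathbf E[Z\,\chi^J(\theta_n,\Xi_n)\cdot v(\theta_n)]\big|\lesssim\iota\,\frac{e^{-t_n/\varepsilon}}{\sqrt J}+\frac hJ\sum_{k=0}^{n-1}\omega(t_{k+1})\,e^{-(t_n-t_k)/\varepsilon}.$$
Here $\iota=0$ if $Z=1$ and $\theta_0$ is independent of $\Xi_0$, and $\iota=1$ otherwise.

*Proof.* Put $\chi_k=U_{(t_n-t_k)/\varepsilon}\chi^J(\cdot,\Xi_k)$ and
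$$E_k=\mathbf E\big[Z\,Q^{n-k}(\chi_k\cdot v)(\theta_k)\big].$$
We must bound $E_n$. Lemmas A.4 and B.1 give, uniformly in $l\ge0$,
$$\big\|[Q^l(\chi_k\cdot v)]_{m+2}\big\|_8\lesssim J^{-1/2}e^{-(t_n-t_k)/\varepsilon}.\tag{4.1}$$
Hence $|E_0|\lesssim J^{-1/2}e^{-t_n/\varepsilon}$. If $\iota=0$, then $E_0=0$ by centering.

Given $\Xi_k$, the variable $\Xi_{k+1}$ is independent of $(Z,\theta_{k+1})$. With $\varphi_k=Q^{n-k-1}(\chi_k\cdot v)$, we therefore have
$$E_{k+1}=\mathbf E[Z\varphi_k(\theta^1_{k+1})],\qquad E_k=\mathbf E[Z\varphi_k(\theta^0_{k+1})].$$
Bound the difference by Lemma 4.1 with $A=1$ and (4.1), and sum over $k$. ∎

**Proposition 4.3.** With $Z$ and $\iota$ as in Lemma 4.2, $T=Nh>0$ and $[f]_m\le1$,
$$\big|\mathbf E\big[Z\big(f(\theta_N)-Q^Nf(\theta_0)\big)\big]\big|\lesssim\frac{h+\varepsilon}J+\iota\,\frac{h+\varepsilon}{\sqrt J}\,\kappa(T).$$

*Proof.* Let $f\in C_c^\infty$, $u_n=Q^{N-n}f$ and $v_n=Q\nabla u_{n+1}$. The expectation equals
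$$\sum_{n<N}\mathbf E\big[Z\big(u_{n+1}(\theta^1_{n+1})-u_{n+1}(\theta^0_{n+1})\big)\big]=\sum_{n<N}(I_n+I_n'),$$
where
$$I_n=h\,\mathbf E[ZB_n(\theta_n)\cdot v_n(\theta_n)],\qquad I_n'=h\int_0^1\mathbf E\big[ZB_n(\theta_n)\cdot\big(\nabla u_{n+1}(\theta^r_{n+1})-\nabla u_{n+1}(\theta^0_{n+1})\big)\big]\mathrm dr.$$
Since $\omega$ and $\kappa$ decrease, for every $M\ge1$ we have
$$h\sum_{k<M}\omega(t_{k+1})\kappa(t_M-t_k)\le\int_0^{t_M}\omega(s)\kappa(t_M-s)\,\mathrm ds\lesssim1.\tag{4.2}$$

**Bound on the terms $I_n'$.** For $n\le N-2$, Lemma B.1 gives $[\nabla u_{n+1}]_m+[v_n]_m\lesssim\kappa(T-t_n)$. Lemma 4.1 then yields
$$|I_n'|\lesssim h^2J^{-1}\omega(t_{n+1})\kappa(T-t_n).$$
For $n=N-1$, integrating out $x_n$ replaces $f$ by $H_hf$, and $[\nabla^iH_hf]_m\lesssim h^{-i/2}$ for $i=1,2$. Thus $[v_{N-1}]_m\lesssim\kappa(h)$ and, by Lemma A.4, $|I'_{N-1}|\lesssim h/J$. By (4.2), $\sum_n|I_n'|\lesssim h/J$.

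**Bound on the terms $I_n$.** Apply Lemma 4.2. In the resulting double sum, fix $l=n-k$ and use (4.2) with $M=N-l$. This gives
$$\sum_{n<N}|I_n|\lesssim\frac hJ\sum_{l\ge1}e^{-t_l/\varepsilon}+\frac{\iota}{\sqrt J}\,h\sum_{n<N}e^{-t_n/\varepsilon}\kappa(T-t_n).$$
The first term is at most $\varepsilon/J$. In $h\sum_ne^{-t_n/\varepsilon}\kappa(T-t_n)$, the indices with $t_n\le T/2$ contribute at most $(h+\varepsilon)\kappa(T/2)$. The others contribute at most
$$2\sqrt T\,e^{-T/(2\varepsilon)}\lesssim\varepsilon\, T^{-1/2}e^{-T/4}.$$
Decreasing $\lambda$ concludes the proof. ∎

Taking $Z=1$ proves (3.2). In the setting of Remark 3.2, the chain rule for short times and Lemma B.1 for long times also give $[v_n]_0\lesssim e^{-\lambda(T-t_n)}$. Using this in the term containing $\iota$, with $\lambda\le1/2$, proves the remark.

### 4.2 The discretization and smoothing errors

The next result and (3.2) together give (3.1).

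**Proposition 4.4.** For $T=Nh$, we have $[Q^Nf-P_Tf]_{m+1}\lesssim(h+\sigma^2)[f]_m$.

*Proof.* We only use that $b=-\nabla\Phi$ and $\bar F$ are Lipschitz and dissipative, together with (A.2). These properties persist, with uniform constants, when $\Phi,\bar F,w,e$ are convolved with the same mollifier of radius at most one. The transition laws converge weakly as the radius tends to zero.

We may therefore assume that $b,\bar F,w,e$ are smooth with bounded derivatives. Let $f$ be smooth with polynomially bounded derivatives, and let $[f]_m\le1$. Put $u_s=P_{T-s}f$ and $\eta=\sqrt h+\sigma$. Fix a starting point $x$. In this proof, $O(\cdot)$ includes a factor $\langle x\rangle^{m+1}$, and Lemma B.1 is used throughout.

**Step 1. Gradient perturbations.** We claim that, for smooth $\phi$ bounded together with its derivatives,
$$\int_0^TP_s(\nabla\phi\cdot\nabla u_s)(x)\,\mathrm ds=O([\phi]_0).\tag{4.3}$$
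Since $\partial_su_s=-\mathcal Lu_s$, we have
$$\nabla\phi\cdot\nabla u_s=\operatorname{div}(\phi\nabla u_s)+\phi\,b\cdot\nabla u_s+\phi\,\partial_su_s.$$
After applying $P_s$, the first two terms are $O([\phi]_0\,\omega(s)\kappa(T-s))$, and (4.2) controls their integral. The third is $O([\phi]_0/(T-s))$, which suffices on $[0,T/2]$. On the remaining interval,
$$\int_{T/2}^TP_s(\phi\,\partial_su_s)\,\mathrm ds=P_s(\phi u_s)\Big|_{T/2}^T-\int_{T/2}^T\mathcal LP_s(\phi u_s)\,\mathrm ds.$$
The last integrand is $O([\phi]_0/s)$, so (4.3) follows.

**Step 2. A coarse estimate.** Let $X_n$ be the chain with kernel $Q$ started at $x$. For $s=t_n+\tau$ with $\tau\in(0,h)$, its usual interpolation is
$$X(s)=X_n+\tau\bar F(X_n)+\sqrt{2\tau}\,\zeta,$$
where $\zeta\sim\gamma$ is independent of $X_n$. By Itô's formula,
$$Q^Nf(x)-P_Tf(x)=\int_0^T\mathcal E(s)\,\mathrm ds,\qquad\mathcal E(s)=\mathbf E\big[\big(\bar F(X_n)-b(X(s))\big)\cdot\nabla u_s(X(s))\big].$$
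We have $|\bar F(X_n)-b(X(s))|\lesssim\sigma+h\langle X_n\rangle+\sqrt h|\zeta|$, so $\mathcal E(s)=O(\eta\,\kappa(T-s))$. As $N$, $f$ and $x$ are arbitrary,
$$[Q^n\varphi-P_{t_n}\varphi]_{m+1}\lesssim\eta\,[\varphi]_m\qquad\text{for all }n\text{ and }\varphi.\tag{4.4}$$
Moreover, the first and last time steps contribute only $O(\eta\sqrt h)$ to $\int\mathcal E$. This settles the case $N\le2$.

**Step 3. The interior steps.** Let $1\le n\le N-2$, $s=t_n+\tau$ and $s'\in[t_n,t_{n+1}]$. Define $\phi_\tau=H_\tau(\Phi+w)-\Phi$. By (A.2) and the Lipschitz continuity of $b$,
$$[\phi_\tau]_0\lesssim\eta^2,\qquad[\nabla\phi_\tau]_0\lesssim\eta,\qquad[H_\tau\bar F-b+\nabla\phi_\tau]_0\lesssim\sigma^2.\tag{4.5}$$
We claim that
$$\mathcal E(s)=-P_{s'}(\nabla\phi_\tau\cdot\nabla u_{s'})(x)+O\big(\eta^2\omega(s')\kappa(T-s')+\eta h\,(T-s')^{-3/2}\big).\tag{4.6}$$
All times in $[t_n,t_{n+1}]$ are comparable, and so are their distances to $T$. Abbreviate $\omega=\omega(s')$ and $\kappa=\kappa(T-s')$. We make four successive replacements.

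1. Replace $X(s)$ by $X_n+\sqrt{2\tau}\zeta$. This costs $O(h\kappa)$ in the argument of $b$, and then $O(\eta h(T-s')^{-3/2})$ in that of $\nabla u_s$. What remains is $\mathbf E\,\Gamma(X_n+\sqrt{2\tau}\zeta,\zeta)$, where
$$\Gamma(y,z)=\big(\bar F(y-\sqrt{2\tau}z)-b(y)\big)\cdot\nabla u_s(y),\qquad[\Gamma(\cdot,z)]_m\lesssim\eta(1+|z|)\kappa.$$

2. For fixed $z$, Lemma A.3 gives a weight $S$ with $\|S\|_2\lesssim\omega$ such that
$$\mathbf E\big[\Gamma(X_n+\sqrt{2\tau}z,z)-\Gamma(X_n,z)\big]=\sqrt{2\tau}\int_0^1\mathbf E\big[\Gamma(X_n+r\sqrt{2\tau}z,z)\,z\cdot S\big]\mathrm dr.$$
After integration in $z$, this is $O(\eta\sqrt h\,\omega\kappa)$. We are left with
$$\mathbf E\,\Gamma(X_n,\zeta)=Q^n\big((H_\tau\bar F-b)\cdot\nabla u_s\big)(x).$$

3. By (4.5) and (4.4), the last expression equals $-P_{t_n}(\nabla\phi_\tau\cdot\nabla u_s)(x)+O(\eta^2\kappa)$.

4. By (B.2), replacing $P_{t_n}$ with $P_{s'}$ costs $O(\eta\kappa h/t_n)$, which is $O(\eta\sqrt h\,\omega\kappa)$. Replacing $u_s$ with $u_{s'}$ costs $O(\eta h(T-s')^{-3/2})$.

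This proves (4.6).

**Step 4. Conclusion.** Average (4.6) over $s'$, integrate over $\tau$ and sum over $n$. The errors add up to $O(\eta^2)$. With $\phi=h^{-1}\int_0^h\phi_\tau\,\mathrm d\tau$, we obtain
$$Q^Nf(x)-P_Tf(x)=-\int_h^{T-h}P_s(\nabla\phi\cdot\nabla u_s)(x)\,\mathrm ds+O(\eta^2).$$
Extending the integral to $[0,T]$ costs $O(\eta\sqrt h)$. The result follows from (4.3) and (4.5). ∎

### 4.3 Invariant distribution and ergodic averages

*Proof of Theorem 3.3.* Let $\tilde f=f-\mu_\Phi(f)$, and let $(\mathcal F_k)$ be the natural filtration of the chain. Apply Proposition 4.3 to the chain restarted at time $k$, and take the supremum over $Z$. Together with Proposition 4.4 and (B.3), this gives
$$\big\|\mathbf E[\tilde f(\theta_n)\mid\mathcal F_k]\big\|_2\lesssim e^{-\lambda(t_n-t_k)}+\delta,\qquad k\le n.\tag{4.7}$$
For $t_n-t_k\le1$, this is simply the moment bound. The bias estimate follows with $k=0$.

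The chain is Feller and its laws are tight, so a subsequence of their Cesàro averages converges to an invariant distribution. It is unique because the transition density is positive. Passing to the limit in the bias estimate, for $f\in C_c^\infty$, gives the bound on $\pi_\theta$.

For the mean square error we may assume $\delta<1$. Let $l$ be the least integer with $e^{-\lambda t_l}\le\delta$. Put
$$R_n=\mathbf E[\tilde f(\theta_n)\mid\mathcal F_{n-l}]\ \ (n\ge l),\qquad R_n=0\ \ (n<l),\qquad Y_n=\tilde f(\theta_n)-R_n.$$
Then $\|R_n\|_2\lesssim\delta$ and $\|Y_n\|_2\lesssim1$. If $n-k\ge l$, then $\mathbf E[Y_kY_n]=0$. If $0\le n-k<l$, then $\delta<e^{-\lambda(t_n-t_k)}$, so (4.7) gives $|\mathbf E[Y_kY_n]|\lesssim e^{-\lambda(t_n-t_k)}$. Hence
$$\mathbf E\Big|\frac1N\sum_{n<N}Y_n\Big|^2\lesssim\frac1{Nh},\qquad\mathbf E\Big|\frac1N\sum_{n<N}R_n\Big|^2\lesssim\delta^2.\qquad∎$$

### 4.4 Expansion of the bias

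*Proof of Theorem 3.4.* We follow the Poisson equation approach to bias expansions [14, 8], using Lemma 4.2 to make the remainder uniform in $J$. Start the chain from $\pi$, whose fast marginal is $\gamma$. Put $\rho=h+\sigma^2+\varepsilon$ and $M=\xi\otimes\xi-I$. Taylor's formula gives
$$f_\sigma-\bar F=-M\nabla\Phi+\sigma f^{(1)}+O\big(\sigma^2(1+|\xi|^4)\big),\qquad\bar F=-\nabla\Phi-\frac{\sigma^2}2(\nabla\Delta G)^{\mathsf T}\nabla\ell(G)+O(\sigma^4).\tag{4.8}$$
Here $f^{(1)}$ is an odd cubic polynomial in $\xi$. These expansions can be differentiated in $\theta$, and every $\theta$-derivative of $f_\sigma$ is $O(|\xi|^2)$. From $\gamma(M_{ij}M_{kl})=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$ we get
$$\gamma\big((M\nabla\Phi)^{\otimes2}\big)=\Sigma,\qquad\gamma\big((M\nabla\Phi\cdot\nabla)^2\psi\big)=\mathcal D\psi.\tag{4.9}$$

**Step 1. Decorrelation.** Fix an integer $s>4+d/2$, and let $\|\Gamma\|_*$ be the norm of $\Gamma(\theta,\Xi)$ in $L^2(\gamma;H^s(\mathbb T^d))$. If $\Gamma$ is centered in $\Xi$, set
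$$\mathcal R\Gamma=h\sum_{k\ge1}U_{t_k/\varepsilon}\Gamma.$$
The spectral gap gives $\|\mathcal R\Gamma\|_*\le\varepsilon\|\Gamma\|_*$. Since $U_{h/\varepsilon}(h\Gamma+\mathcal R\Gamma)=\mathcal R\Gamma$, stationarity implies
$$h\,\pi(\Gamma)=\mathbf E[\mathcal R\Gamma(\theta_1,\Xi_0)-\mathcal R\Gamma(\theta_0,\Xi_0)].$$
By Taylor's formula,
$$\pi(\Gamma)=\pi\big((F\cdot\nabla+\Delta)\mathcal R\Gamma\big)+O(h\varepsilon\|\Gamma\|_*).\tag{4.10}$$
In particular $|\pi(\Gamma)|\lesssim\varepsilon\|\Gamma\|_*$. For general $\Gamma$, apply this bound to $\Gamma-\gamma(\Gamma)$ and Theorem 3.3 to $\gamma(\Gamma)$. This gives
$$\pi(\Gamma)=(\mu_\Phi\otimes\gamma)(\Gamma)+O(\rho\|\Gamma\|_*).\tag{4.11}$$

**Step 2. Decomposition of the bias.** Expanding the identity $\mathbf E\psi(\theta_1)=\mathbf E\psi(\theta_0)$ gives
$$\pi_\theta(f)-\mu_\Phi(f)=\pi\big((\bar F+\nabla\Phi)\cdot\nabla\psi\big)+h\,\pi(\Gamma_1)+\pi(B\cdot\nabla\psi)+O(h^2),$$
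where $\Gamma_1=\frac12F^{\otimes2}:\nabla^2\psi+F\cdot\nabla\Delta\psi+\frac12\Delta^2\psi$. By (4.8) and Theorem 3.3, the first term is the stated $\sigma^2$ term, up to $O(\sigma^2\delta)$. By (4.8), (4.9) and (4.11),
$$\pi(\Gamma_1)=\mu_\Phi\Big(\tfrac12\big(\nabla\Phi^{\otimes2}+J^{-1}\Sigma\big):\nabla^2\psi-\nabla\Phi\cdot\nabla\Delta\psi+\tfrac12\Delta^2\psi\Big)+O(\rho).$$
Integration by parts gives
$$\mu_\Phi(\Delta^2\psi)=\mu_\Phi(\nabla\Phi\cdot\nabla\Delta\psi),\qquad\mu_\Phi(\nabla\Phi^{\otimes2}:\nabla^2\psi)=\mu_\Phi(\nabla^2\Phi:\nabla^2\psi+\nabla\Phi\cdot\nabla\Delta\psi).$$
So $h\,\pi(\Gamma_1)$ produces the stated terms in $h$ and $h/J$, up to $O(h\rho)$.

**Step 3. The memory term.** Apply (4.10) to $\Gamma=B\cdot\nabla\psi$:
$$\pi(\Gamma)=\pi(B\cdot\nabla\mathcal R\Gamma)+\pi\big((\bar F\cdot\nabla+\Delta)\mathcal R\Gamma\big)+O(h\varepsilon).$$
By (A.6), the second integrand equals $\varepsilon\chi^J$ for a centered field $\chi$. Letting $n\to\infty$ in Lemma 4.2 shows that its integral is $O(\varepsilon^2/J)$.

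The first integrand is a product of two centered empirical means. The Marcinkiewicz–Zygmund inequality in $L^4$ therefore gives $\|B\cdot\nabla\mathcal R\Gamma\|_*\lesssim\varepsilon/J$. By (4.11) and the independence of the $\xi^j$,
$$\pi(B\cdot\nabla\mathcal R\Gamma)=\frac1J(\mu_\Phi\otimes\gamma)\Big((f_\sigma-\bar F)\cdot\nabla\mathcal R\big[(f_\sigma-\bar F)\cdot\nabla\psi\big]\Big)+O\Big(\frac{\rho\varepsilon}J\Big).$$
Insert (4.8). The terms linear in $\sigma$ are odd in $\xi$ and vanish. Since $\mathcal RM=\varepsilon_hM$, identity (4.9) gives
$$\pi(B\cdot\nabla\mathcal R\Gamma)=\frac{\varepsilon_h}J\mu_\Phi(\mathcal D\psi)+O\Big(\frac{\rho\varepsilon}J\Big).$$
Every remainder above is $O(\delta\rho)$. ∎

## 5 Proofs of the main results (continuous time and optimality)

### 5.1 Passage to continuous time

Fix $\varepsilon,\sigma,J$. Realize (EM-DFOL) by sampling the fast process of (DFOL) at the times $t_n$ and using the increments of $W$. Almost surely, the drift $(t,\theta)\mapsto F(\theta,\Xi(t))$ is continuous, and Lipschitz in $\theta$ uniformly on bounded time intervals. Since the noise is additive, Grönwall's lemma shows that the scheme converges pathwise, locally uniformly in time, as $h\to0$. This remains true for converging initial conditions, and it also applies to $\bar\vartheta$.

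The moment bounds pass to the limit by Fatou's lemma. Theorem 3.1, Remark 3.2 and the two estimates on $\widehat f_T$ pass to the limit for $f\in C_c^\infty$, along $h=T/N$. They extend to the stated classes of $f$ by approximation. For the mean square error, approximate $f$ in $L^2$ of the sum of $\mu_\Phi$ and the mean occupation measure, keeping $[f]_m\le1$.

Existence of $\pi$ and the bound on $\pi_\theta$ follow as in Section 4.3. Uniqueness holds because, by Girsanov's theorem, the transition laws are equivalent to Lebesgue measure.

On the torus, the discrete invariant distributions are tight as $h\to0$. By Skorokhod's representation and pathwise convergence, every limit point is invariant for (DFOL), and so equals $\pi$. Since $\varepsilon_h\to\varepsilon/2$, Theorem 3.4 holds for $h=0$. ∎

### 5.2 Lower bounds

*Proof of Corollary 3.5.* The upper bounds are part of Theorem 3.3.

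(1) Take $\psi=e^\Phi$ and $f=-e^\Phi\Phi''$, so that $\mu_\Phi(f)=0$. We have $\int\Phi''(\Phi')^2=0$ and $h+2\varepsilon_h=h\coth(h/\varepsilon)$. Theorem 3.4 becomes
$$\pi_\theta(f)\int e^{-\Phi}=\frac{h+\sigma^2}2\int(\Phi'')^2+\frac{h\coth(h/\varepsilon)}J\int(\Phi')^4+O(\delta\rho),$$
where $h\coth(h/\varepsilon)$ means $\varepsilon$ if $h=0$. Both integrals are positive and $h\coth(h/\varepsilon)\ge\varepsilon$, which gives the lower bound.

(2) Since $(\varepsilon-h)/2\le\varepsilon_h\le\varepsilon/2$, it suffices to find a smooth $\psi$ with $\mu_\Phi(\mathcal D\psi)\ne0$ and take $f=-\mathcal L\psi$. Put $V=M\nabla\Phi$. By (4.9),
$$\int e^{-\Phi}\,\mathcal D\psi=\int\psi\;\gamma\Big(\operatorname{div}\big(V\operatorname{div}(Ve^{-\Phi})\big)\Big).$$
At the given critical point, the factor multiplying $\psi$ equals $2e^{-\Phi}\,\nabla^2\Phi:\nabla^2\Phi>0$. A bump function near that point will do. ∎

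*Proof of Proposition 3.6.* (1) Take $\ell=\mathrm{id}$, $h=0$ and
$$\Phi(\theta)=\sum_{k\ge1}k4^{-k}\cos(2\pi2^k\theta).$$
For fixed $\sigma$, the function $f_\sigma$ is $C^1$ and $|f_\sigma|+|\nabla_\theta f_\sigma|\le C_\sigma|\xi|$. On the torus, the proof of (3.2) needs no more than this, with constants depending on $\sigma$. Hence $\pi_\theta\to\mu_{\Phi_\sigma}$ in total variation as $J\to\infty$, where $\Phi_\sigma=H_{\sigma^2/2}\Phi$.

The densities of $\mu_{\Phi_\sigma}$ and $\mu_\Phi$ are uniformly bounded below. The bound in question would thus imply $\|\Phi_\sigma-\Phi-c_\sigma\|_{L^1}\lesssim\sigma^2$ for some constants $c_\sigma$. For $\sigma=2^{-k}$, however, the Fourier coefficient of $\Phi_\sigma-\Phi$ at frequency $2^k$ has modulus $\frac12(1-e^{-2\pi^2})k\sigma^2$. This is a contradiction for large $k$.

(2) Here $\theta_{n+1}=(1-h\Lambda_n)\theta_n+\sqrt{2h}\,x_n$, with $\Lambda_n=|\Xi_n|^2/J$. An isotropic Gaussian gives a centered ball the most mass when it is itself centered. Therefore $\mathbf P(h\Lambda_{n+1}\ge3\mid\Xi_n)\ge c'$ for a deterministic $c'>0$. By Jensen's inequality given the fast path,
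$$\mathbf E|\theta_n|^p\ge\mathbf E\prod_{k<n}|1-h\Lambda_k|^p\ge(2^pc')^{n-1}\,\mathbf E|1-h\Lambda_0|^p.$$
This is unbounded when $p$ is large. ∎

## 6 Conclusions and perspectives

The sampling error of the multiscale method has exact order $h+\sigma^2+\varepsilon/J$. Up to constants, multiplying the number of auxiliary processes by some factor is as effective as dividing their time scale by that factor.

Two questions remain open. Our constants are not explicit in the dimension, and it would be useful to track them under convexity. It would also be interesting to determine the optimal rates when $G$ is less regular than $C^{1,1}$.

## A Technical auxiliary results

### A.1 The drift coefficient

**Lemma A.1.** The functions $f_\sigma$ and $\bar F$ are $C^1$ in $\theta$, and
$$|\nabla_\theta f_\sigma|\le L|\xi|^2,\qquad|f_\sigma+(\xi\otimes\xi)\nabla\Phi|\lesssim\sigma|\xi|^3,\tag{A.1}$$
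for a constant $L$. There are functions $w$ and $e$ such that
$$\bar F=-\nabla(\Phi+w)+e,\qquad[w]_0+[e]_0\lesssim\sigma^2,\qquad[\bar F+\nabla\Phi]_0\lesssim\sigma.\tag{A.2}$$
In particular, $\bar F$ is Lipschitz and dissipative, uniformly in $\sigma$.

*Proof.* Differentiability follows from the definition of $f_\sigma$ and dominated convergence. The formula
$$f_\sigma=-\int_0^1(\xi\otimes\xi)\,g(\theta,\theta+r\sigma\xi)\,\mathrm dr$$
and the identity $g(\theta,\theta)=\nabla\Phi(\theta)$ give (A.1) and the last bound in (A.2).

Let $G_\sigma=H_{\sigma^2/2}G$. Gaussian integration by parts gives $\bar F=-\nabla G_\sigma^{\mathsf T}\nabla\ell(G)$. The identity in (A.2) therefore holds with
$$w=\nabla\ell(G)\cdot(G_\sigma-G),\qquad e=\nabla(\nabla\ell\circ G)^{\mathsf T}(G_\sigma-G).$$
Since $\nabla G$ is Lipschitz, $[G_\sigma-G]_0\lesssim\sigma^2$, which bounds $e$. Finally,
$$w(\theta)=\sigma\int\!\!\int_0^1\xi\cdot\big(g(\theta,\theta+r\sigma\xi)-g(\theta,\theta)\big)\,\mathrm dr\,\gamma(\mathrm d\xi)=O(\sigma^2).\qquad∎$$

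### A.2 Moment bounds on $\mathbb R^d$

The drift $F$ is dissipative only on average, and its Lipschitz constant is unbounded. We decouple time blocks by hypercontractivity, as in the checkerboard estimates of [3].

**Lemma A.2.** For every $p\ge2$ there is $c>0$ such that $\sup_n\|\theta_n\|_p\lesssim1+\|\theta_0\|_{4p}$ whenever $h+\varepsilon/J<c$.

*Proof.* Let $s_0\in(0,1)$ be small, and assume $h+\varepsilon/J\le s_0$. Put $\nu=\lceil s_0/h\rceil$ and $s=\nu h\in[s_0,2s_0]$. The $i$-th block is $\mathcal I_i=\{i\nu,\dots,(i+1)\nu-1\}$. Define
$$\Lambda_k=\frac{|\Xi_k|^2}J,\qquad M_k=\frac1J\sum_j\xi_k^j\otimes\xi_k^j-I,\qquad V_i=Lh\sum_{k\in\mathcal I_i}\Lambda_k,\qquad D_i=h\sum_{k\in\mathcal I_i}M_k,$$
$$N_i=1+\frac hJ\sum_{k\in\mathcal I_i}\sum_j|\xi_k^j|^3+\max_{l\in\mathcal I_i}\Big|\sqrt{2h}\sum_{k=i\nu}^lx_k\Big|.$$
Each moment of $N_i$ is bounded uniformly in the parameters.

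**Step 1. One block.** Let $y=\theta_{i\nu}$. By (A.1) and Grönwall's lemma,
$$\max_{i\nu\le k\le(i+1)\nu}|\theta_k-y|\le e^{V_i}(V_i|y|+CN_i).\tag{A.3}$$
Freezing the slow argument of the drift at $y$ thus changes $\theta_{(i+1)\nu}$ by at most $V_i$ times this quantity. By (A.1),
$$h\sum_{k\in\mathcal I_i}F(y,\Xi_k)=-s\nabla\Phi(y)-D_i\nabla\Phi(y)+O(N_i).$$
For small $s_0$, dissipativity gives $|y-s\nabla\Phi(y)|\le(1-as)|y|+C$. Therefore
$$|\theta_{(i+1)\nu}|\le A_i|\theta_{i\nu}|+Ce^{2V_i}N_i,\qquad A_i=1-as+C|D_i|+V_i^2e^{V_i}.\tag{A.4}$$

**Step 2. Decoupling.** Nelson's theorem [9] states that, in every dimension, $U_t$ is a contraction from $L^2(\gamma)$ to $L^r(\gamma)$ when $r\le1+e^{2t}$. Take $r=1+e^{2s/\varepsilon}$ and $q=2\coth(s/\varepsilon)$, so that $1/q+1/r=1/2$.

Consider finitely many variables $Y_i\ge0$, each a function of $(\Xi_k)_{k\in\mathcal I_i}$. Let $\phi_i=\mathbf E[Y_iY_{i+2}Y_{i+4}\cdots\mid\Xi_{i\nu}]$. Blocks of equal parity are separated by a time at least $s$. The Markov property and Hölder's inequality thus give
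$$\|\phi_i\|_2\le\|Y_i\|_q\|\phi_{i+2}\|_2.$$
Separating the two parities by Cauchy–Schwarz, we obtain $\mathbf E\prod_iY_i\le\prod_i\|Y_i\|_{2q}$. Hence
$$\Big\|\prod_iA_i\Big\|_{4p}\le\prod_i\|A_i\|_{q'},\qquad q'=8pq\le16p\Big(1+\frac\varepsilon{s_0}\Big)\le32p\min\{J,1/s_0\}.$$

**Step 3. Contraction.** Let $\beta=1/(128p)$. Since $\mathbf Ee^{|\Xi_k|^2/4}=2^{dJ/2}$, we have
$$\|e^{\beta\Lambda_k}\|_{q'}\le\|e^{\beta\Lambda_k}\|_{32pJ}\le2^d.$$
If $4Ls_0\le\beta$, convexity gives $\|e^{2V_i}\|_{q'}\le2^d$ and $\|V_i^2e^{V_i}\|_{q'}\le C_ps^2$, with $C_p$ independent of $s_0$. Fix $s_0$ so small that also $C_ps\le a/4$.

The entries of $D_i$ are quadratic polynomials in Gaussian variables, and
$$\mathbf E[M_k:M_l]=\frac{d(d+1)}J\,e^{-2|t_k-t_l|/\varepsilon}.$$
By hypercontractivity, $\|D_i\|_{q'}\lesssim q'\sqrt{(h+\varepsilon)/J}$. As $q'\le32p/s_0$, a sufficiently small $c$ ensures that $\|A_i\|_{q'}\le1-as/2$.

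Iterating (A.4) and using Hölder's inequality gives $\sup_i\|\theta_{i\nu}\|_{2p}\lesssim1+\|\theta_0\|_{4p}$. Estimate (A.3) handles the intermediate indices. ∎

### A.3 Conditional integration by parts

**Lemma A.3.** Let $Y_{k+1}=Y_k+hb_k(Y_k)+\sqrt{2h}\,x_k$. Suppose that $Y_0$ and the $C^1$ vector fields $b_k$ are measurable for a $\sigma$-algebra $\mathcal G$ independent of $(x_k)$. Suppose also that $\|[\nabla b_k]_0\|_q\lesssim_q1$ for all $q$.

For each $n\ge0$ there are a random vector $S$ with $\|S\|_q\lesssim_q\omega(t_{n+1})$ and a number $c_n\in[0,1]$, with $c_0=0$, such that
$$\mathbf E[A(Y_n)\cdot\nabla\varphi(Y_{n+1})\mid\mathcal G]=\mathbf E\big[\varphi(Y_{n+1})\big(A(Y_n)\cdot S-c_n\operatorname{div}A(Y_n)\big)\bigm|\mathcal G\big].$$
This holds for all $\mathcal G$-measurable $C^1$ functions $A,\varphi$ with polynomially bounded gradients. Moreover, for $\mathcal G$-measurable $\varphi\ge0$,
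$$\mathbf E\varphi(Y_{n+1})\lesssim\omega(t_{n+1})\,\big\|\|\varphi\|_{L^d(\mathcal X)}\big\|_2.$$

*Proof.* On the torus, lift the chain to $\mathbb R^d$. Let $\nu=\min\{n+1,\lceil1/h\rceil\}$, $k_0=n+1-\nu$ and $\alpha_k=(k-k_0)/\nu$. Given $\mathcal G$ and $Y_{k_0}$, the next $\nu$ states have density proportional to
$$\exp\Big(-\frac1{4h}\sum_{k=k_0}^n|y_{k+1}-y_k-hb_k(y_k)|^2\Big).$$
The derivative of its logarithm in the direction $(\alpha_ke_i)_k$ is $-S_i$, where
$$S=\frac1{\sqrt{2h}}\sum_{k=k_0}^n\big((\alpha_{k+1}-\alpha_k)I-h\alpha_k\nabla b_k(Y_k)\big)^{\mathsf T}x_k.\tag{A.5}$$
Integrate $A_i(y_n)\varphi(y_{n+1})$ by parts in this direction and sum over $i$. This gives the identity with $c_n=\alpha_n$. Burkholder's inequality gives
$$\|S\|_q^2\lesssim(\nu h)^{-1}+\nu h\lesssim\omega(t_{n+1})^2.$$

Taking $A$ constant shows that the conditional density of $Y_{n+1}$ on $\mathcal X$ has $W^{1,1}$ norm $\lesssim1+\mathbf E[|S|\mid\mathcal G]$. The embedding $W^{1,1}\subset L^{d/(d-1)}$ and Hölder's inequality give the last claim. ∎

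### A.4 Size of the fluctuations

We use the following form of [2, Lemma A.6]:
$$\gamma(\varphi)=0\ \text{ and }\ |\varphi|\le1+|\xi|^3\quad\Longrightarrow\quad|U_t\varphi|\lesssim e^{-t}(1+|\xi|^3).\tag{A.6}$$
The first estimate below adapts the Sobolev argument of [2, Proposition A.5]. For the gradient, the conditional density replaces the extra derivative that this argument would need.

**Lemma A.4.** Fix $q\ge2$. For every centered field $\chi$ and $\Xi\sim\gamma$,
$$\big\|[U_t\chi^J(\cdot,\Xi)]_2\big\|_q\lesssim e^{-t}J^{-1/2}.$$
If $\sup_n\|\langle\theta_n\rangle\|_{4q}\lesssim1$, then
$$\|B_n(\theta_n)\|_q\lesssim J^{-1/2}\quad(n\ge0),\qquad\|\nabla B_n(\theta_n)\|_q\lesssim\omega(t_{n+1})J^{-1/2}\quad(n\ge1).$$

*Proof.* For the first bound we may assume $q>d$. Put $\phi=\langle\cdot\rangle^{-2}U_t\chi^J(\cdot,\Xi)$. By (A.6) and the Marcinkiewicz–Zygmund inequality, for each $\theta$,
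$$\|\phi(\theta)\|_q+\|\nabla\phi(\theta)\|_q\lesssim e^{-t}J^{-1/2}\langle\theta\rangle^{-1}.$$
Integrate the $q$-th power over $\mathcal X$ and use $W^{1,q}\subset L^\infty$. The second bound follows from the first by Hölder's inequality.

For the third, let $\varphi=\langle\cdot\rangle^{-2}|\nabla B_n|^{2q}$. By (A.1) and the Marcinkiewicz–Zygmund inequality, $\|\varphi(\theta)\|_{2d}\lesssim J^{-q}\langle\theta\rangle^{-2}$. Minkowski's inequality then gives $\big\|\|\varphi\|_{L^d}\big\|_{2d}\lesssim J^{-q}$. By Lemma A.3, $\mathbf E\varphi(\theta_n)\lesssim\omega(t_n)J^{-q}$. Finally,
$$\mathbf E|\nabla B_n(\theta_n)|^q\le\big(\mathbf E\langle\theta_n\rangle^2\big)^{1/2}\big(\mathbf E\varphi(\theta_n)\big)^{1/2},$$
and $1\le\omega(t_n)\lesssim\omega(t_{n+1})$. ∎

## B Auxiliary results on semigroups

**Lemma B.1.** Let $b$ be a $C^1$ Lipschitz vector field, with Euler operator $Q$, and let $k\ge2$. On $\mathbb R^d$, assume that $x\cdot b(x)\le-a|x|^2+C$ and that $h$ is small enough. For $[f]_k\le1$,
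$$[Q^nf]_k\lesssim1,\qquad|Q^nf(x)-Q^nf(y)|\lesssim e^{-\lambda t_n}\big(\langle x\rangle^k+\langle y\rangle^k\big),\qquad[\nabla Q^nf]_k\lesssim\kappa(t_n),\tag{B.1}$$
where $n\ge1$ in the last bound.

Suppose in addition that $b$ is smooth with bounded derivatives, and let $P_t$ have generator $\mathcal L=b\cdot\nabla+\Delta$. Let $f$ and $A$ be smooth with polynomially bounded derivatives. Then (B.1) holds for $P_t$, and
$$[P_t\operatorname{div}A]_k\lesssim\omega(t)[A]_k,\qquad[\mathcal LP_tf]_{k+1}\lesssim t^{-1},\qquad[\nabla^2P_tf]_k+[\partial_t\nabla P_tf]_{k+1}\lesssim t^{-3/2}.\tag{B.2}$$
The constants depend on $b$ only through $|b(0)|$ and its Lipschitz and dissipativity constants.

*Proof.* **Step 1. Ergodicity.** On $\mathbb R^d$, Taylor's formula gives
$$Q\langle\cdot\rangle^k\le(1-kah+Ch^2)\langle\cdot\rangle^k+Ch\langle\cdot\rangle^{k-2}\le(1-ah)\langle\cdot\rangle^k+Ch.$$
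This proves the first bound, and a Lyapunov condition for $Q^\nu$ with $\nu=\lceil1/h\rceil$.

Next let $|x|,|y|\le R$, lifting to $\mathbb R^d$ if necessary. Let $(Z_l)$ be the Gaussian random walk with step covariance $2hI$, pinned at $Z_0=x$ and $Z_\nu=y$. The density of $Q^\nu(x,\cdot)$ at $y$ equals that of $\mathcal N(x,2t_\nu I)$ multiplied by
$$\mathbf E\exp\sum_{l<\nu}\Big(\tfrac12b(Z_l)\cdot(Z_{l+1}-Z_l)-\tfrac h4|b(Z_l)|^2\Big).$$
We have $\mathbf E[Z_{l+1}-Z_l\mid Z_l]=(y-Z_l)/(\nu-l)$ and $\|y-Z_l\|_2\lesssim_R\sqrt{(\nu-l)h}$. The exponent therefore has bounded mean. By Jensen's inequality, the density is bounded below uniformly in $h$.

Harris' theorem [5] states that a Lyapunov condition and a minorization on a sufficiently large sublevel set imply geometric contraction in the weighted norm. Its constants depend only on those of the two conditions. This gives the second bound.

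**Step 2. Smoothing.** For $t_n\le2$, differentiate the path density in the direction $((1-l/n)e_i)_{0\le l\le n}$, which moves the starting point and fixes the endpoint. This gives the Bismut formula
$$\nabla Q^nf(x)=-\mathbf E_x[f(Y_n)S],$$
where $S$ is defined as in (A.5), with $\alpha_l=1-l/n$ and the sum over $0\le l<n$. Since $\|S\|_2\lesssim t_n^{-1/2}$, the Cauchy–Schwarz inequality and Step 1 with exponent $2k$ give the third bound. For $t_n>2$, apply this estimate with $\nu$ steps to $Q^{n-\nu}f-Q^{n-\nu}f(0)$.

**Step 3. The diffusion.** Letting $h\to0$ in (B.1) and in Lemma A.3 gives (B.1) for $P_t$ and the first bound in (B.2). The gradient $v_t=\nabla P_tf$ solves $\partial_tv=\mathcal Lv+\nabla b^{\mathsf T}v$, so
$$v_t=P_{t/2}v_{t/2}+\int_{t/2}^tP_{t-s}(\nabla b^{\mathsf T}v_s)\,\mathrm ds.$$
Applying the gradient bound to each term gives
$$[\nabla^2P_tf]_k\lesssim\kappa(t/2)^2+\int_{t/2}^t\kappa(t-s)\kappa(s)\,\mathrm ds\lesssim(1+t^{-1})e^{-\lambda t}.$$
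This implies the bounds on $\nabla^2P_tf$ and $\mathcal LP_tf$. The remaining bound follows from $\partial_t\nabla P_tf=\nabla P_{t/2}\mathcal LP_{t/2}f$. ∎

By mollification, the second bound in (B.1) also holds for the Langevin semigroup under Assumption 1. Integrating it in $y$ against $\mu_\Phi$ gives
$$[P_tf-\mu_\Phi(f)]_k\lesssim e^{-\lambda t}[f]_k.\tag{B.3}$$

## References

1. V. Bally and D. Talay. The law of the Euler scheme for stochastic differential equations I. *Probab. Theory Related Fields* 104, 1996.
2. A. Della Noce and U. Vaes. Analysis of a zeroth-order multiscale sampler: strong convergence, convergence of ergodic averages and weak convergence. arXiv:2610.17037, 2026.
3. F. Guerra, L. Rosen and B. Simon. The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics. *Ann. of Math.* 101, 1975.
4. E. Haber, F. Lucka and L. Ruthotto. Never look back: a modified EnKF method and its application to the training of neural networks without back propagation. arXiv:1805.08034, 2018.
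5. M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
6. D. Kelly and E. Vanden-Eijnden. Fluctuations in the heterogeneous multiscale methods for fast-slow systems. arXiv:1601.02147, 2016.
7. L. Li and Y. Wang. A sharp uniform-in-time error estimate for stochastic gradient Langevin dynamics. *CSIAM Trans. Appl. Math.* 6, 2025.
8. J. C. Mattingly, A. M. Stuart and M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.* 48, 2010.
9. E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.
10. D. Paulin and P. A. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651, 2026.
11. G. A. Pavliotis, A. M. Stuart and U. Vaes. Derivative-free Bayesian inversion using multiscale dynamics. *SIAM J. Appl. Dyn. Syst.* 21, 2022.
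12. F. Pedrotti and P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.
13. A. Roy, L. Shen, K. Balasubramanian and S. Ghadimi. Stochastic zeroth-order discretizations of Langevin diffusions for Bayesian inference. *Bernoulli* 28, 2022.
14. D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8, 1990.
15. H. Tan and Z. He. Zeroth-order Langevin quasi-Monte Carlo: low discrepancy sampling with gradient-free dynamics. arXiv:2612.29489, 2026.
16. S. J. Vollmer, K. C. Zygalakis and Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *J. Mach. Learn. Res.* 17, 2016.
17. F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.* 42, 2014.
18. L. Xie and X. Zhang. Uniform-in-time diffusion approximations for multiscale stochastic systems. arXiv:2604.00692, 2026.
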